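# Splicing an acyclic flow into its most reliable paths

Claude

*Autonomous unpublished manuscript*

**Abstract** An acyclic network that is the union of $h$ arc-disjoint origin-destination paths can usually be divided into such paths in many ways. When arcs fail independently, the division determines the probability that some path survives. We ask how hard it is to maximize this probability once the arcs are given. For every fixed $h$, we solve the problem exactly in polynomial time. When $h$ is part of the input, minimum-cost flows give a $(1+\ln h)$-approximation, and we prove that this is optimal up to a constant factor unless P = NP. It is also NP-hard, for every fixed $0<\varepsilon<1/2$, to distinguish networks whose best division survives with probability at least $1-\varepsilon$ from those in which every division survives with probability at most $\varepsilon$. Both hardness results hold even when all arcs are equally reliable.

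**Keywords** Reliability · Disjoint paths · Flow decomposition · Parametric shortest paths · Hardness of approximation

## 1 Problem setup

An operator who has leased the links for several disjoint routes still has a decision to make. Wherever two routes meet, their incoming links can be connected to their outgoing links in either order. This choice does not affect cost, but it can change the chance that a message gets through.

We call a directed acyclic graph $G(N,A)$ on $n$ nodes an *$h$-flow* if it has the following properties. No arc enters the origin $s$ or leaves the destination $t$, exactly $h\ge2$ arcs leave $s$, and every other node besides $t$ has equal in-degree and out-degree. Parallel arcs are allowed. Each arc $e$ operates independently with rational probability $p_e\in(0,1]$, and a path $P$ has reliability $R(P)=\prod_{e\in P}p_e$. A *splicing* is a partition of $A$ into $s$–$t$ paths $P_1,\dots,P_h$. Its *joint reliability* is

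$$J=1-\prod_{k=1}^h\bigl(1-R(P_k)\bigr).$$

The *splicing problem* asks for a splicing that attains the maximum value $J^*$. Deleting $k$ arc-disjoint $s$–$t$ paths leaves an acyclic flow of value $h-k$. Hence every family of arc-disjoint $s$–$t$ paths extends to a splicing.

For example, take two arcs from $s$ to $u$ and two from $v$ to $t$, each pair having reliabilities 0.9 and 0.1. Add arcs $(u,t)$ and $(s,v)$ of reliability 0.8, and an arc $(u,v)$ of reliability 1. Using the most reliable path gives path reliabilities $0.81,0.08,0.08$ and $J=83.9\%$. The optimal splicing gives $0.72,0.72,0.01$ and $J=92.2\%$.

This problem arises inside an algorithm of Andreas, Smith and Küçükyavuz [3] for the reliable $h$-paths problem, R$h$P-D, which seeks a cheapest set of $h$ arc-disjoint paths with $J\ge\tau$. Their aggregated model, applied to acyclic networks, branches on arc flows. When these flows are binary but the path variables are not, the algorithm must decide whether the selected arcs have a splicing with $J\ge\tau$. It does so by implicit enumeration. The authors observe that taking the most reliable path is optimal for $h=2$, and that this rule can fail for $h\ge3$. We ask how much of the difficulty of reliable routing remains after the arcs have been chosen. To our knowledge, neither a polynomial algorithm for $h=3$ nor any approximation bound was previously known for the splicing problem.

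In general digraphs, R$h$P-D is strongly NP-hard already for $h=2$ [2]. Guruswami et al. [13] obtain strong inapproximability results for disjoint paths by placing a two-disjoint-paths instance at every crossing of a half-grid. Shepherd and Vetta [17] and Golin et al. [12] adapt this layout to single-sink problems, the latter obtaining logarithmic hardness for confluent flows over time. We borrow the layout, but its crossings cannot be used here, because two disjoint paths can be found in polynomial time in an acyclic graph [9]. For acyclic graphs, Even et al. [7] prove that integral two-commodity flow is NP-complete, and Vygen [18] proves NP-completeness of arc-disjoint paths under a degree-balance condition. Both results concern the routing of all demands. The strong gaps of Chalermsook et al. [5] and Włodarczyk [20] use many terminal pairs.

Our exact algorithm is related to parametric shortest paths. Nikolova et al. [16] optimize nonlinear path objectives by enumerating parametric optima. In general graphs, the number of these optima can be $n^{\Theta(\log n)}$ with one parameter (see [10]), and it is quasi-polynomial with any fixed number of parameters [4]. Polynomial bounds for one parameter are known on layered graphs of bounded width [6]. The splicing problem requires a polynomial bound for several parameters.

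This paper makes three contributions. First, we prove such a bound for layered graphs of bounded width, and use it to solve the splicing problem in polynomial time for every fixed $h$. Second, we construct an acyclic two-commodity crossing for which it is NP-hard to tell whether both demands can be routed in full, or not even a small fraction of each. Third, we use this crossing to show that, unless P = NP, the best polynomial-time approximation ratio for splicing is $\Theta(\log h)$ when $h$ is part of the input.

Section 2 gives the exact algorithm and Sect. 3 the approximation. Section 4 builds the crossing, and Sect. 5 derives the hardness results. We close in Sect. 6 with some open questions.

## 2 An exact algorithm for fixed $h$

Give arc $e$ the length $\ell_e=-\ln p_e$. A splicing whose paths have lengths $x=(x_1,\dots,x_h)$ has joint reliability

$$J(x)=1-\prod_{k=1}^h\bigl(1-\exp(-x_k)\bigr).\tag{1}$$

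The product in (1) is log-concave on the nonnegative orthant, so $J$ is quasiconvex there. Its maximum over all splicings is therefore attained at a vertex of the convex hull of their length vectors. We show that this polytope has polynomially many vertices.

### 2.1 Counting vertices

A vector $\lambda$ *exposes* a point $x$ of a polytope $Q$ if $x$ is the unique maximizer of $\lambda^\top x$ over $Q$. Weibel [19] proves a sharper form of the next lemma for polytopes in general orientations. The following standard Helly argument needs no such assumption.

**Lemma 1** *Let $Q_1,\dots,Q_m$ be polytopes in $\mathbf R^d$. If every Minkowski sum of at most $d$ of them has at most $F$ vertices, then $Q_1+\dots+Q_m$ has at most $m^dF$ vertices.*

*Proof* For each vertex $x$ of the full sum, choose $\lambda_x$ exposing it. This vector exposes a vertex $x^i$ of each $Q_i$, and $x=\sum_i x^i$. For a vertex $y$ of $Q_i$, put $C_i(y)=\operatorname{conv}\{\lambda_x:x^i=y\}$. Every vector in $C_i(y)$ exposes $y$ in $Q_i$.

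Let $\mu_x$ be the lexicographic minimum of the nonempty compact set $\bigcap_i C_i(x^i)$. Then $\mu_x$ exposes $x$. The vectors lexicographically smaller than $\mu_x$ form a convex set that misses this intersection. By Helly's theorem, there is a nonempty set $I$ of at most $d$ indices such that $\mu_x$ is also the lexicographic minimum of $\bigcap_{i\in I}C_i(x^i)$.

The point $\sum_{i\in I}x^i$ is a vertex of $\sum_{i\in I}Q_i$, so it determines its summands. Together with $I$, it therefore determines $\mu_x$ and hence $x$. There are at most $m^d$ choices for $I$, and at most $F$ vertices for each. □

Now consider a digraph with layers $0,1,\dots,2^k$, each containing at most $w$ nodes. Arcs lead from one layer to the next, are not parallel, and carry weights in $\mathbf R^d$. Suppose that $u$ is in layer $j2^r$ and that $v$, in layer $(j+1)2^r$, is reachable from $u$. Let $Q_{uv}$ be the convex hull of the weights of all $u$–$v$ paths. We call it a polytope of *level* $r$. For $r\ge1$,

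$$Q_{uv}=\operatorname{conv}\bigcup_z\,(Q_{uz}+Q_{zv}),\tag{2}$$

where $z$ ranges over the nodes of the middle layer that lie on a $u$–$v$ path.

**Lemma 2** *Every polytope of level $r$ has at most $(2dw)^{3dr}$ vertices.*

*Proof* We bound a larger quantity. Let $F_r$ be the maximum number of vertices in a sum of at most $d$ polytopes of level $r$, with repetitions allowed. Clearly $F_0=1$.

Let $S$ be a sum of at most $d$ polytopes of level $r+1$. Expanding its summands by (2) involves at most $2dw$ polytopes of level $r$. By Lemma 1, the sum $S'$ of all these polytopes has at most $(2dw)^dF_r$ vertices.

Fix a vertex of $S'$, and consider the open cone of vectors $\lambda$ that expose it. Throughout this cone, each of the level-$r$ polytopes has a fixed maximizer. By (2), each summand of $S$ then has a fixed list of at most $w$ candidates, one of which maximizes $\lambda$. Ties between distinct candidates on a list define at most $dw^2$ hyperplanes in all. These cut the cone into at most $(1+dw^2)^d$ open pieces. On each piece, a single point of $S$ maximizes every $\lambda$.

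The pieces of all the cones are dense in $\mathbf R^d$, and each vertex of $S$ is exposed by an open set of vectors. Hence

$$F_{r+1}\le(2dw)^d(1+dw^2)^dF_r\le(2dw)^{3d}F_r.\qquad\square$$

### 2.2 The algorithm

**Proposition 1** *An optimal splicing of an $h$-flow on $n$ nodes can be found in time $n^{O(h^2\log h)}$ times a polynomial in the input length.*

*Proof* Order the nodes topologically as $v_1=s,\dots,v_n=t$. Let $A_i$ be the set of arcs leaving $\{v_1,\dots,v_i\}$, with $A_0=A_n=\emptyset$. Flow conservation gives $|A_i|=h$ for $0<i<n$.

Build a layered digraph whose nodes in layer $i$ are the bijections $\sigma:A_i\to\{1,\dots,h\}$. Layers $0$ and $n$ each have a single node. Join two nodes in consecutive layers if they agree on $A_{i-1}\cap A_i$. An arc entering $\sigma$ in layer $i$ has a weight in $\mathbf R^h$, whose coordinate $\sigma(e)$ equals $\ell_e$ for each $e\in A_i\setminus A_{i-1}$, and whose other coordinates are zero. Paths from layer $0$ to layer $n$ correspond to splicings, and their weights are the length vectors. Append zero-weight arcs until the number of steps is a power of two.

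Suppose first that the lengths are rational. Lemma 2, with $d=h$ and $w=h!$, bounds the number of vertices of every $Q_{uv}$ by $n^{O(h^2\log h)}$. We compute the vertices level by level, storing a path for each. At each step we form all candidate sums in (2), and discard the nonextreme ones by linear programming. The final list contains an optimal splicing.

To handle the actual lengths, let $Z$ be the product of the denominators of the $p_e$. Every splicing uses each arc once, so its joint reliability is an integer multiple of $1/Z$. Compute nonnegative rational lengths $\hat\ell_e$, of polynomial encoding size, with $\sum_e|\hat\ell_e-\ell_e|<1/(2Z)$. The partial derivatives of (1) have absolute value at most 1. Thus using $\hat\ell$ changes the value of each splicing by less than $1/(2Z)$.

A splicing that is optimal for $\hat\ell$ therefore has true value greater than $J^*-1/Z$, and so is optimal. We compute the list for $\hat\ell$ and evaluate its members exactly. □

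*Remark 1* The direction of convexity matters. Minimizing the longest path in a splicing is NP-hard already for $h=2$, since a chain of pairs of parallel arcs encodes the partition problem. Joint reliability rewards unequal lengths, which is why vertices suffice.

## 3 A minimum-cost flow approximation

For each $k=1,\dots,h$, find $k$ arc-disjoint $s$–$t$ paths of minimum total length, and extend them to a splicing. Return the best of these $h$ splicings. The successive shortest path method can be run exactly in polynomial time, by multiplying and dividing probabilities instead of adding and subtracting lengths. Write $H_h=\sum_{k=1}^h1/k\le1+\ln h$.

**Proposition 2** *The returned splicing satisfies $J\ge1-(1-J^*)^{1/H_h}\ge J^*/H_h$.*

*Proof* If some path has length zero, then $k=1$ gives $J=1$. Otherwise, let $x_1\le\dots\le x_h$ be the path lengths in an optimal splicing. The function $\psi(x)=-\ln(1-\exp(-x))$ is positive, decreasing and convex on $(0,\infty)$.

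The $k$ paths found in round $k$ have average length at most $x_k$. Jensen's inequality therefore gives $-\ln(1-J)\ge k\psi(x_k)$ for every $k$. Consequently,

$$-\ln(1-J^*)=\sum_{k=1}^h\psi(x_k)\le-H_h\ln(1-J).$$

This is the first inequality. The second is Bernoulli's inequality. □

The remainder of the paper shows that no polynomial algorithm improves this ratio by more than a constant factor, unless P = NP.

## 4 An acyclic crossing

An *$(a,b)$-crossing* is an acyclic digraph with $a$ row inputs, $a$ row outputs, $b$ column inputs and $b$ column outputs. No arc enters an input or leaves an output. A *row path* joins any row input to any row output, and a *column path* is defined likewise. The crossing is

- *full* if it contains $a$ row paths and $b$ column paths, all node-disjoint;
- *$q$-blocking* if no node-disjoint family contains both at least $a/q$ row paths and more than $5b/q$ column paths.

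We use two published results. The first is due to Feige [8]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment falsifies at least a fraction $\delta$ of the clauses. From now on, $\varphi$ is a formula of this form with $\nu$ variables.

The second concerns expanders. There is a constant $D$ such that, for every $V$, one can construct in polynomial time a $D$-regular multigraph on $V$ nodes whose nontrivial normalized eigenvalues have absolute value at most $1/2$ [11, 14]. Such a graph has the following properties.

- **(E1)** A random walk with $z$ nodes stays inside a given set of density at most $1-\delta$ with probability at most $(1-\delta/2)^z$ [1].
- **(E2)** If no walk of $y$ steps joins the node sets $U$ and $Y$, then $|U||Y|\le4^{-y}V^2$. This is the expander mixing lemma [14].

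**Lemma 3** *There is an absolute constant $\kappa\ge1$ with the following property. Let $q\ge2$, $a$ and $b$ be integers such that $2\nu$ divides $a$, $a\ge q^\kappa$, and $b\ge q^\kappa a$. In time polynomial in $b$, one can construct an $(a,b)$-crossing that is full if $\varphi$ is satisfiable and $q$-blocking if $\varphi$ is far.*

The proof occupies Sects. 4.1–4.3. As in [7], row paths choose truth values and column paths verify them. The difficulty is that a path can switch onto unused arcs meant for the other commodity. We control this by allowing each row path only a few switches in a long sequence of blocks, and by making the columns too wide for many of their paths to escape along rows.

### 4.1 Tests and rows

Let $\Phi$ be the disjoint union of $a/(2\nu)$ copies of $\varphi$. It has $a/2$ variables and $5a/6$ clauses, and is satisfiable or far whenever $\varphi$ is. Choose the least $z$ with $(1-\delta/2)^z\le1/q$, so that $z=O(\log q)$.

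As in [1], a *test* is a walk with $z$ nodes in an expander on the clauses. It reads the at most $3z$ variables of these clauses, and accepts if all the clauses are satisfied. There are $m=(5a/6)D^{z-1}$ tests. Each variable is read by at most

$$\Delta=5zD^{z-1}=6zm/a$$

tests. If $\varphi$ is far, then by (E1) every assignment is accepted by at most $m/q$ tests.

Next take an expander on $\{1,\dots,a\}$, whose nodes we call *rows*. Choose the least $y$ with $4^y\ge12zq^2$, and put $\Gamma=D^y$. Let $S_u$ be the set of endpoints of $y$-step walks from $u$. Each $S_u$ contains at most $\Gamma$ rows, and each row lies in at most $\Gamma$ of these sets. Define

$$\chi=3z\Gamma^2\Delta,\qquad M=2\chi q,\qquad\Lambda=8^z\cdot3z\Gamma,\qquad w=\lfloor b/(Mm)\rfloor.$$

The quantities $\chi$, $M$, $\Lambda$ and $m/a$ are all at most $q^{O(1)}$. We may therefore fix $\kappa$ so that the hypotheses of the lemma imply

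$$\chi\le a/2,\qquad w\ge q\Lambda.\tag{3}$$

Assign distinct indices $u(v)$ to the variables $v$, so that variables read by a common test receive disjoint sets $S(v)=S_{u(v)}$. This can be done greedily. At each step, fewer than $a/2$ indices have been used, and disjointness excludes at most $3z\Delta\Gamma^2=\chi\le a/2$ indices.

A set $U$ of rows *covers* $v$ if it meets $S(v)$. If $|U|\ge a/(2q)$, then by (E2) at most $2q4^{-y}a\le a/(6zq)$ variables are uncovered. Multiplying by $\Delta$, we obtain

$$|U|\ge a/(2q)\ \Longrightarrow\ \text{at most }m/q\text{ tests read an uncovered variable.}\tag{4}$$

The *rows of a test* are those in the sets $S(v)$ of the variables it reads. A test has at most $3z\Gamma$ rows, and a row belongs to at most $\Gamma\Delta$ tests. We can thus color the rows greedily with $1,\dots,\chi$, so that the rows of each test have distinct colors.

### 4.2 Construction

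The crossing has $M$ *blocks*. Each row $r$ runs from its own input to its own output through $M$ sections in series, one in each block. A section consists of one arc, followed in series by one *lobe* for each variable $v$ with $r\in S(v)$. A lobe consists of two internally disjoint directed paths with common ends, called *rail 0* and *rail 1*. All arcs in these sections are *row arcs*.

Each pair consisting of a block and a test $T$ receives $w$ column inputs and $w$ column outputs. For every assignment $\sigma$ to the variables of $T$ that $T$ accepts, we add a *ribbon* to this block, in two steps.

1. For each variable $v$ of $T$ and each $r\in S(v)$, insert a *group* of $w$ new consecutive interior nodes on rail $1-\sigma(v)$ of the lobe for $v$ in row $r$. Different groups are disjoint.
2. For $i=1,\dots,w$, add a *strand*. This is a path of new arcs that starts at the pair's $i$th input, visits the $i$th node of each of these groups in increasing order of row color, and ends at the pair's $i$th output.

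The remaining $b-Mmw<Mm$ column inputs are joined directly to the remaining column outputs.

Because the sets $S(v)$ of a test are disjoint, a ribbon has at most one group in each row. Every strand arc between two rows therefore strictly increases the color. Since the rows are acyclic, so is the crossing. Its size and construction time are polynomial in $b$.

### 4.3 Analysis

Suppose that $\alpha$ satisfies $\Phi$. In each row, take rail $\alpha(v)$ in every lobe for $v$. For each block and test, take the $w$ strands of the ribbon that agrees with $\alpha$. These strands meet only the opposite rails. Together with the direct arcs, these paths show that the crossing is full.

Now suppose that $\varphi$ is far, and consider a node-disjoint family with at least $a/q$ row paths. Each row path passes through all $M$ blocks. Call it *straight* in a block if it uses no strand arc there. Every strand arc on a row path increases the color, so the path is straight in all but at most $\chi$ blocks. Call a block *bad* if more than half of the row paths are not straight in it. There are at most $2\chi=M/q$ bad blocks.

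Fix a block that is not bad. Its straight row paths occupy a set $U$ of at least $a/(2q)$ rows, and each occupies an entire rail of every lobe in its section. For each covered variable $v$, select a row in $U\cap S(v)$. Let $\alpha(v)$ be the rail used in that row's lobe for $v$. Give the uncovered variables arbitrary values.

Call a test *dead* in this block if all of its variables are covered and it rejects $\alpha$. By (4) and (E1), at most $2m/q$ tests are not dead.

Let $T$ be dead. Every assignment $\sigma$ accepted by $T$ has $\alpha(v)=1-\sigma(v)$ for some variable $v$. Hence every ribbon of $T$ in this block has a group that lies entirely on a row path.

A column path starting at an input of this block and test first enters one of these ribbons. As long as it uses only strand arcs and row arcs inside groups, it visits the groups of that ribbon in order. It must avoid the occupied group, so it must use the row arc leaving the last node of some group. There are at most $8^z$ ribbons, each with at most $3z\Gamma$ groups. Thus at most $\Lambda$ column paths start at these inputs, and $\Lambda\le w/q$ by (3).

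We now count all column paths according to their inputs, using $Mmw\le b$.

| Inputs | Upper bound on column paths |
|---|---|
| Direct arcs | $Mm\le b/w\le b/q$ |
| Bad blocks | $(M/q)mw\le b/q$ |
| Other blocks, tests that are not dead | $M(2m/q)w\le2b/q$ |
| Other blocks, dead tests | $Mm(w/q)\le b/q$ |

The total is at most $5b/q$, and Lemma 3 is proved. □

*Remark 2* The size requirements in Lemma 3 depend on the ratio $b/a$ only through $q$. A constant ratio already gives a constant blocking factor, however large $\varphi$ is. This allows logarithmically many demand sizes to interfere in a network of polynomial size.

## 5 Hardness of approximation

### 5.1 The network

Put $K=\lceil\log_2\nu\rceil$, $B=2\nu4^K$, and $b_k=B4^k$ for $k=1,\dots,K$. All these numbers are polynomial in $\nu$. For $j<k$, let $q_{jk}=2^{\lfloor2(k-j)/\kappa\rfloor}$, so that $q_{jk}^\kappa\le b_k/b_j\le b_j$.

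If $q_{jk}\ge2$, let $X_{jk}$ be the $(b_j,b_k)$-crossing of Lemma 3 with $q=q_{jk}$. Otherwise, let it consist of $b_j+b_k$ disjoint arcs, which form a full and 1-blocking crossing.

Suppose that $\varphi$ is far and $0<\eta\le1$. If a node-disjoint family in $X_{jk}$ has at least $\eta b_j$ row paths and at least $\eta b_k$ column paths, then $q_{jk}\le5/\eta$. Hence

$$k-j\le\kappa\log_2(5/\eta).\tag{5}$$

We connect the crossings in a half-grid by $K$ *bundles*. Bundle $k$ has width $b_k$. It leaves $s$, passes through $X_{1k},\dots,X_{k-1,k}$ as their columns, passes through $X_{k,k+1},\dots,X_{kK}$ as their rows, and enters $t$. Each connection consists of $b_k$ arcs, one for each input or output concerned. The sum of the two subscripts increases along every bundle, so the resulting network $G_0$ is acyclic.

Fix a rational $\theta\in(0,1]$. The arcs of bundle $k$ that leave $s$ have reliability $\theta2^{-k}/B$, and those that enter $t$ have reliability $2^{-k}$. All other arcs have reliability 1.

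### 5.2 Bounding the total reliability

**Lemma 4** *If $\varphi$ is satisfiable, then $G_0$ has a family of internally node-disjoint $s$–$t$ paths with $\sum_P R(P)=\theta K$. If $\varphi$ is far, then every such family has $\sum_P R(P)\le C_0\theta$, where $C_0$ is an absolute constant.*

*Proof* If $\varphi$ is satisfiable, all crossings are full. Bundle $k$ then carries $b_k$ paths, each of reliability $\theta/b_k$.

Suppose that $\varphi$ is far, and fix a family. Let *stage* $k$ consist of $X_{1k},\dots,X_{k-1,k}$, with stage 1 empty. A path that leaves $s$ on bundle $k_0$ passes through stages $k_0,\dots,K$ in order. Let $r_k\le k$ be the bundle on which it leaves stage $k$. Within a stage, a path can move only from $X_{jk}$ to $X_{j+1,k}$. This gives three facts:

- $r_{k_0}\le r_{k_0+1}\le\dots\le r_K$;
- if $r_{k-1}=r_k=j$, then the path contains a row path of $X_{jk}$;
- the path contains a column path of $X_{jk_0}$ for every $j<r_{k_0}$.

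Say that the path has *type* $(i,f,g)$ if $r_{k_0}=i$, $k_0=i+f$ and $r_K=i+g$. Here $f,g\ge0$, and the path has reliability $\theta2^{-f-g}/b_i$. All paths of this type leave stage $i+f$ on bundle $i$. Their number is therefore $b_ix_i^{fg}$ for some $x_i^{fg}\in[0,1]$, and

$$\sum_PR(P)=\theta\sum_{f,g\ge0}2^{-f-g}\sum_ix_i^{fg}.\tag{6}$$

Fix $f$, $g$ and $\varepsilon\in(0,1]$, and let $I_\varepsilon=\{i:x_i^{fg}\ge\varepsilon\}$. We claim that

$$|I_\varepsilon|\le3g+1+\kappa\log_2(5/\eta),\qquad\text{where }\eta=\frac{\varepsilon}{2\cdot8^{f+g}}.\tag{7}$$

Assume that $I_\varepsilon$ is nonempty. Let $i$ be its smallest element, and let $\mathcal F$ be the set of paths of type $(i,f,g)$. Each of these has $r_k\ne r_{k-1}$ in at most $g$ stages $k>i+f$. Call such a stage *exceptional* if this happens for more than half of $\mathcal F$. At most $2g$ stages are exceptional.

Consider $i'\in I_\varepsilon$ with $i'>i+g$, and suppose that stage $k=i'+f$ is not exceptional. At least half of $\mathcal F$ crosses this stage by a row path of some $X_{jk}$ with $i\le j\le i+g$. For one such $j$, the number of these row paths is at least

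$$\frac{\varepsilon b_i}{2(g+1)}\ge\frac{\varepsilon b_j}{2(g+1)4^g}\ge\eta b_j.$$

Since $j<i'$, every path of type $(i',f,g)$ contains a column path of the same crossing $X_{jk}$. There are at least $\varepsilon b_{i'}=\varepsilon4^{-f}b_k\ge\eta b_k$ such paths. By (5),

$$i'\le k\le i+g+\kappa\log_2(5/\eta).$$

Adding the $g+1$ indices $i,\dots,i+g$ and the at most $2g$ indices with exceptional stages proves (7).

Integrating (7) over $\varepsilon$ gives

$$\sum_ix_i^{fg}=\int_0^1|I_\varepsilon|\,d\varepsilon=O(1+f+g).$$

The series in (6) is thus bounded by an absolute constant. □

### 5.3 Completing the flow

**Proposition 3** *Consider the splicing problem with $h$ as part of the input, restricted to instances in which all arcs have the same reliability.*

*(a) For some absolute constant $C$, it is NP-hard to distinguish $J^*\ge1/2$ from $J^*\le C/\ln h$.*

*(b) For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $J^*\ge1-\varepsilon$ from $J^*\le\varepsilon$.*

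*In particular, unless P = NP, the best polynomial-time approximation ratio is $\Theta(\log h)$.*

*Proof* Split every internal node of $G_0$ into an entering copy and a leaving copy, joined by one arc of reliability 1. Arc-disjoint paths now correspond to internally node-disjoint paths of $G_0$.

Next balance the degrees. Add arcs from $s$ to each internal node with excess out-degree, and arcs to $t$ from each internal node with excess in-degree. The result is an $h$-flow, where $h$ is the new out-degree of $s$. We have $\nu\le h\le\nu^{O(1)}$, so $\ln h=\Theta(K)$. Give every balancing arc reliability $\theta/h$.

If $\varphi$ is satisfiable, the family in Lemma 4 extends to a splicing with $\sum_PR(P)\ge\theta K$. Suppose instead that $\varphi$ is far. In any splicing, the paths containing a balancing arc contribute at most $\theta$ to this sum. The other paths contribute at most $C_0\theta$ by Lemma 4.

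To equalize the arc reliabilities, let $A$ be the current arc set and put $p=1-1/|A|$. Replace each arc $e$ by a chain of $c_e$ arcs of reliability $p$, where $c_e$ is the least positive integer with $p^{c_e}\le p_e$. The chains have polynomial length, and $p\,p_e\le p^{c_e}\le p_e$. Each path's reliability is thus multiplied by a factor between $p^{|A|}\ge1/4$ and 1.

Every splicing satisfies $1-\exp\bigl(-\sum_PR(P)\bigr)\le J\le\sum_PR(P)$. Therefore

$$\varphi\text{ satisfiable}\ \Longrightarrow\ J^*\ge1-\exp(-\theta K/4),\qquad\varphi\text{ far}\ \Longrightarrow\ J^*\le(C_0+1)\theta.$$

Formulas of bounded size can be decided directly, so we may assume that $K$ is large. Taking $\theta=4/K$ proves (a). Taking a fixed rational $\theta\le\varepsilon/(C_0+1)$ proves (b). The last assertion follows from (a) and Proposition 2. □

*Remark 3* Proposition 3 also applies to R$h$P-D on acyclic networks, with $h$ part of the input and $\tau=1/2$. Unless P = NP, no polynomial algorithm finds, on every feasible instance, arc-disjoint paths of joint reliability above $C/\ln h$. This remains true if the algorithm may ignore cost and return fewer than $h$ paths, since any family it returns on our instances extends to a splicing.

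*Remark 4* Inequality (18) of [3] forbids the simultaneous use of all arcs in a given $h$-flow. It is valid exactly when that flow has no splicing with $J\ge\tau$. For acyclic networks, Propositions 1 and 3 show that validity can be checked in polynomial time for every fixed $h$, and is coNP-complete to check when $h$ is part of the input. These are worst-case statements. In the experiments of [3], enumeration was rarely needed to resolve branching.

## 6 Conclusions

We studied the step of reliable routing that remains once an acyclic set of arcs has been selected. For a fixed number of paths, this step is polynomially solvable, because bounded-width layered graphs have polynomially many extreme paths in any fixed dimension. For an unrestricted number of paths, a simple minimum-cost flow method is optimal up to a constant factor unless P = NP. The lower bound comes from an acyclic crossing in which even small fractions of two demands exclude one another.

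Several questions remain. We have not determined the best constant multiplying $\ln h$, or whether the exact problem is fixed-parameter tractable in $h$. The exponent in Proposition 1 is large, so its value as a practical substitute for enumeration is untested. Finally, the exact algorithm relies on a topological order, and does not cover unions of paths that contain directed cycles. The complexity of three paths on such unions, and the extension to paths that may share arcs as in [2], would be natural next steps. General background on the convexity tools used here can be found in [15].
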